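\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\begin{document}

\title[Ordering regressors by total sensitivity]{Ordering regressors by total
sensitivity:\\ a short proof of the separation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of a theorem of Becker, Paruolo and Saltelli: if
the true regressors are uncorrelated with the irrelevant ones, the total
sensitivity indices of an information criterion place the true regressors first
in large samples. The proof treats the residual variances of all submodels as
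constrained minima of one quadratic function. These minima are compared but
never computed, so that no projection matrix, matrix inverse or partial
covariance is needed.
\end{abstract}

\maketitle

\section{Introduction}

The choice of regressors is a recurring problem in statistics and econometrics.
Common approaches include information criteria, see e.g. \citet{Schwarz1978},
stepwise methods, see \citet{Miller2002}, and general-to-specific searches, see
\citet{Hoover1999}. With $p$ candidates there are $2^p$ submodels. An ordering
that lists the true regressors first reduces the search to $p+1$ nested ones.

\citet{BPS2014} (hereafter BPS) drew such an ordering from Global Sensitivity
Analysis, GSA. They regarded BIC as a function of the $p$ inclusion indicators,
and ranked the regressors by the total sensitivity index of \citet{Homma1996},
see also \citet{Sobol1993}. Their Theorem 5 asserts that, if true and irrelevant
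regressors are uncorrelated, the index has a positive limit for the former and a
zero limit for the latter. Correlation within each group is unrestricted. They
reach the theorem through four lemmas, centred on an explicit expression for the
limiting residual variance of every submodel.\footnote{The method is also the
subject of \citet{BPS2021}, whose text was not available to us. All comments and
statement numbers below refer to the 2014 paper.}

The closest later work known to us is \citet{Vannucci2026}, who applies a
similar index to the predictive loss of general learning algorithms. Theorem 2
there obtains the limit of the index by continuous mapping, as is done below,
but it assumes that the loss converges and that the limiting variance is
positive. Theorem 3 there shows that the limit is zero for an irrelevant input
when all inputs are mutually independent. Neither gives positivity for the
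relevant inputs. For Shapley-type measures, the related remark that an average
of non-negative increments vanishes only if every increment does is well known,
see e.g. \citet{Covert2020} and \citet[Appendix A.3]{Ewald2024}.

The question addressed here is: ``Does the separation theorem require any
formula for the residual variances?'' It does not. Every submodel minimizes the
same quadratic loss, over its own set of coefficients. In the limit, setting the
irrelevant coefficients to zero never increases this loss, while setting a true
coefficient to zero puts its global minimum out of reach. These two observations
give the two halves of the theorem. The passage to the limit uses only that
functions which agree up to a factor $1\pm\delta$ have minima which agree up to
the same factor, a device familiar from sketched least squares, see e.g.
\citet[Section 2]{Woodruff2014}.

The theorem is proved under the hypotheses of BPS. Two small repairs to their
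displayed limit are unavoidable: it must be divided by the limiting total
variance, and this division requires at least one true regressor. The separation
claim itself needs no change.

Section \ref{sec:problem} fixes notation and assumptions. Section
\ref{sec:results} contains the entire proof, and Section \ref{sec:conclusions}
offers closing remarks. Appendix A shows why the two repairs are needed, and
Appendix B derives a finite-sample version from the same argument. The proof in
Section \ref{sec:results} uses neither appendix.

\section{Problem definition}\label{sec:problem}

This section introduces the submodels, their measure of fit and the index used
to order the regressors.

\subsection{Regression model and submodels}

Consider the regression $y=X\beta_0+\varepsilon$, where $X$ is $n\times p$ and
$p$ is fixed. Let $\T:=\{i:\beta_{0,i}\neq0\}$ index the $r_0$ true regressors
and $\M:=\{i:\beta_{0,i}=0\}$ the irrelevant ones. The only stochastic
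assumption is that, as $n\to\infty$,
\begin{equation}\label{eq:moments}
\widehat\Omega:=\frac1n(\varepsilon,X)'(\varepsilon,X)\ \pto\
\Omega:=\begin{pmatrix}\sigma^2&0\\0&\Sigma\end{pmatrix},
\qquad \Omega\text{ positive definite}.
\end{equation}
This holds in the setting of BPS, where sample moments obey the law of large
numbers, the error has variance $\sigma^2>0$ and is uncorrelated with the
regressors, and the covariance matrix $\Sigma$ of the regressors is
invertible.\footnote{See the proof of their Lemma 2. Gaussian errors are not
required here, and $X$ may contain lags of $y$. If a constant is included in all
models, read $y$, $X$ and $\varepsilon$ as deviations from their sample means.}

A submodel is a vector $\gamma\in\Gamma:=\{0,1\}^p$, with
$k_\gamma:=\sum_i\gamma_i$ regressors. It allows the coefficient vectors in
$B_\gamma:=\{b\in\mathbb{R}^p: b_i=0\text{ whenever }\gamma_i=0\}$. Its residual
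variance and its information criterion are
\[
\widehat\sigma^2_\gamma:=\min_{b\in B_\gamma}\frac1n\|y-Xb\|^2,
\qquad
q(\gamma):=\log\widehat\sigma^2_\gamma+k_\gamma a_n .
\]
Here $a_n$ is any sequence tending to $0$; BIC corresponds to $a_n=\log(n)/n$.

\subsection{Sensitivity measures}

Let $\E$ and $\V$ denote mean and variance when $\gamma$ is uniform on $\Gamma$
and the data are held fixed. Write $\gamma_{-i}$ for $\gamma$ without its $i$-th
coordinate. The total sensitivity index of regressor $i$ is\footnote{The index
is defined when $q$ is finite and $V>0$. The proof shows that this event has
probability tending to one if $r_0\geq1$.}
\[
S_{Ti}:=\frac{\sigma^2_{Ti}}{V},\qquad
\sigma^2_{Ti}:=\E\bigl(\V(q\mid\gamma_{-i})\bigr),\qquad V:=\V(q).
\]
The ordered indices are written $S_{T(1)}\geq\dots\geq S_{T(p)}$. We say that a
function on $\Gamma$ \emph{depends on} $\gamma_i$ if it takes different values
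at some two points that differ only in coordinate $i$.

\section{Results}\label{sec:results}

In this section, Lemma \ref{lem:limit} replaces the residual variances by their
limits, Lemma \ref{lem:depend} finds the indicators on which these limits
depend, and Theorem \ref{th:main} concludes. The argument is then compared with
the original one.

\subsection{Properties of the ordering}

Define the population loss and its constrained minima by
\[
L(b):=\sigma^2+(\beta_0-b)'\Sigma(\beta_0-b),\qquad
s(\gamma):=\min_{b\in B_\gamma}L(b)\geq\sigma^2>0 .
\]
The minima are attained because $\Sigma$ is positive definite.

\begin{lemma}[Convergence of the minima]\label{lem:limit}
For every $\gamma\in\Gamma$ one has $\widehat\sigma^2_\gamma\pto s(\gamma)$.
\end{lemma}

\begin{proof}
With $v:=(1,(\beta_0-b)')'$ one has $n^{-1}\|y-Xb\|^2=v'\widehat\Omega v$ and
$L(b)=v'\Omega v$. For every $b$ these differ by at most $\delta L(b)$, where
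$\delta:=\|\widehat\Omega-\Omega\|/\lambda_{\min}(\Omega)\pto0$; here the norm
is the spectral norm and $\lambda_{\min}$ is the smallest eigenvalue. When
$\delta<1$, minimizing over $B_\gamma$ gives
\begin{equation}\label{eq:sandwich}
(1-\delta)\,s(\gamma)\leq\widehat\sigma^2_\gamma\leq(1+\delta)\,s(\gamma),
\end{equation}
and the claim follows.
\end{proof}

\begin{lemma}[Indicators that matter in the limit]\label{lem:depend}
If $\Sigma_{\T\M}=0$, then $s$ depends on $\gamma_i$ if and only if $i\in\T$.
\end{lemma}

\begin{proof}
Because $\Sigma_{\T\M}=0$ and $\beta_{0,\M}=0$,
\begin{equation}\label{eq:split}
L(b)=\sigma^2+(\beta_{0,\T}-b_\T)'\Sigma_{\T\T}(\beta_{0,\T}-b_\T)
+b_\M'\Sigma_{\M\M}b_\M .
\end{equation}
Replacing $b_\M$ by $0$ keeps $b$ in $B_\gamma$ and does not increase $L$. Hence
$s(\gamma)$ is unchanged when all indicators in $\M$ are set to $0$, and so it
depends on none of them.

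Now let $i\in\T$. The loss equals $\sigma^2$ at $b=\beta_0$ and is larger
everywhere else. The full model allows $\beta_0$, and the model that omits only
regressor $i$ does not. Hence $s$ differs between these two models.
\end{proof}

Let $c_i:=\E(\V(\log s\mid\gamma_{-i}))$ and $V_\infty:=\V(\log s)$, and write
$c_{(1)}\geq\dots\geq c_{(p)}$ for the ordered $c_i$.

\begin{theorem}[Separation of true and irrelevant regressors]\label{th:main}
Assume \eqref{eq:moments} and $\Sigma_{\T\M}=0$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] For every $i$ one has $\sigma^2_{Ti}\pto c_i$, where $c_i>0$ for
$i\in\T$ and $c_i=0$ for $i\in\M$.
\item[(ii)] If $r_0\geq1$, then $V\pto V_\infty>0$ and
\[
(S_{T(1)},\dots,S_{T(p)})\ \pto\
\frac1{V_\infty}\,(c_{(1)},\dots,c_{(r_0)},0,\dots,0).
\]
\item[(iii)] With probability tending to one, $S_{Ti}>S_{T\ell}$ for all
$i\in\T$ and $\ell\in\M$; that is, the true regressors fill the first $r_0$
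positions of the ordering.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:limit} and $a_n\to0$, the $2^p$ numbers $q(\gamma)$ converge
in probability to $\log s(\gamma)$. Both $\sigma^2_{Ti}$ and $V$ are fixed
polynomials in these numbers, so $\sigma^2_{Ti}\pto c_i$ and $V\pto V_\infty$.
Now $c_i$ averages the variance of $\log s$ over the pairs of models that differ
only in coordinate $i$. It is therefore positive exactly when $s$ depends on
$\gamma_i$, and Lemma \ref{lem:depend} gives (i).

If $r_0\geq1$, then $s$ is not constant by Lemma \ref{lem:depend}, so
$V_\infty>0$ and $S_{Ti}\pto c_i/V_\infty$. These limits are positive on $\T$
and zero on $\M$. This gives (iii) and, because sorting is a continuous map,
also (ii). If $r_0=0$, statement (iii) is empty.
\end{proof}

\subsection{Comparison with the original proof}

Both proofs let $n\to\infty$ in each submodel; they differ in what they need to
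know about the limit. BPS expand the residual sum of squares into three terms
involving a projection matrix and take the limit of each. They reduce the result
to partial covariances by a non-orthogonal projection identity and a
partitioned-inverse formula. They then substitute it into an expression for
$\sigma^2_{Ti}$ as a sum of squared log-ratios, and examine the partial
covariances in each term.

Here \eqref{eq:sandwich} takes the place of the limit calculations and of both
matrix identities, and \eqref{eq:split} takes the place of the analysis of
partial covariances. No expression for $\sigma^2_{Ti}$ is used beyond its
definition. The shorter argument also covers two steps that BPS leave implicit,
namely that $c_i>0$ for true regressors when $\Sigma_{\T\M}=0$, and that the
denominator $V$ has a positive limit.

\section{Conclusions}\label{sec:conclusions}

A total sensitivity index is positive precisely when the output depends on the
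input concerned. The theorem of BPS thus amounts to saying that the limiting fit
depends on the indicators of the true regressors and on no others. Once fit is
written as a constrained minimum, this can be read off \eqref{eq:split}. The
finiteness of the model space and continuity carry the conclusion over to large
samples.

\section*{Appendix A: Relation to the original statement}

This appendix explains the two differences between Theorem \ref{th:main} and
Theorem 5 in BPS. They define $c_i$ as the probability limit of $\sigma^2_{Ti}$,
so by part (i) their constants are the ones used here.\footnote{The $c_i$ should
not be computed from the expression in their Lemma 2, which partials out only
the included \emph{irrelevant} regressors. Take $p=r_0=2$, with unit variances
and correlation $\rho$. For the model containing only the first regressor, that
expression gives $\sigma^2+\beta_{0,2}^2$, whereas the limit is
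$\sigma^2+\beta_{0,2}^2(1-\rho^2)$.}

First, BPS display the limit in (ii) without the factor $1/V_\infty$. By (i),
that is the limit of the ordered numerators $\sigma^2_{Ti}$. It is not in
general the limit of the indices. For $p=1$ one has $\sigma^2_{T1}=V$, so
$S_{T1}=1$ whenever it is defined, while
\[
c_1=\tfrac14\log^2\bigl(1+\beta_{0,1}^2\Sigma_{11}/\sigma^2\bigr)
\]
can be any non-negative number.

Secondly, BPS do not exclude $r_0=0$, in which case their display would make all
indices tend to zero. The same example with $\beta_{0,1}=0$ shows that this
fails. The condition $r_0\geq1$ therefore cannot be dropped from (ii). Parts (i)
and (iii) hold without it.

\section*{Appendix B: A finite-sample version}

This appendix records what \eqref{eq:sandwich} and \eqref{eq:split} give for a
single sample. Let $r_0\geq1$, and let $\Omega=\operatorname{diag}(\sigma^2,
\Sigma)$ now be any positive definite matrix with $\Sigma_{\T\M}=0$. It need not
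be the limit of $\widehat\Omega$. For $0\leq\delta<1$ put
\[
g:=\log\Bigl(1+\frac{\lambda_{\min}(\Sigma_{\T\T})}{\sigma^2}
\min_{i\in\T}\beta_{0,i}^2\Bigr),\qquad
\eta:=\log\frac{1+\delta}{1-\delta}+|a_n| .
\]

\begin{theorem}[Separation in a given sample]\label{th:finite}
Suppose that $|v'(\widehat\Omega-\Omega)v|\leq\delta\,v'\Omega v$ for all $v$,
and that $g>(1+2^{(r_0-1)/2})\,\eta$. Then $V>0$ and $S_{Ti}>S_{T\ell}$ for all
$i\in\T$ and $\ell\in\M$.
\end{theorem}

\begin{proof}
Let $\Delta_if$ be the change in $f$ when $\gamma_i$ moves from $0$ to $1$. The
variance of two equally likely values is a quarter of their squared difference,
so $4\sigma^2_{Ti}=\E((\Delta_iq)^2)$. The first hypothesis gives
\eqref{eq:sandwich} as before, and hence $|\Delta_iq-\Delta_i\log s|\leq\eta$.
For $\ell\in\M$, Lemma \ref{lem:depend} then yields
$4\sigma^2_{T\ell}\leq\eta^2$.

Let $i\in\T$. A fraction $2^{1-r_0}$ of the vectors $\gamma_{-i}$ include all
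the other true regressors. For these, \eqref{eq:split} shows that $s=\sigma^2$
if $\gamma_i=1$, and that
$s\geq\sigma^2+\lambda_{\min}(\Sigma_{\T\T})\beta_{0,i}^2$ if $\gamma_i=0$.
Therefore $4\sigma^2_{Ti}\geq2^{1-r_0}(g-\eta)^2>\eta^2$. In particular $q$ is
not constant, so $V>0$, and dividing by $V$ completes the proof.
\end{proof}

The number of irrelevant regressors enters only through $\delta$, so it may grow
with $n$. The two groups may also be weakly correlated. Suppose that
\eqref{eq:moments} holds, with largest canonical correlation $\rho$ between the
groups, and take for $\Omega$ the limit with its $\T\M$ and $\M\T$ blocks set to
zero. The deleted blocks change $v'\Omega v$ by at most $\rho\,v'\Omega v$, so
one can take $\delta=\rho+o_p(1)$. The ordering then separates the groups with
probability tending to one, provided that
\[
\bigl(1+2^{(r_0-1)/2}\bigr)\log\frac{1+\rho}{1-\rho}<g .
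\]

\end{document}
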